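\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Optimal circuit criteria with several $G$-functions for generalized
diagonal dominance and eigenvalue inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song gave thirteen ways of combining two $G$-functions into a criterion for
generalized diagonal dominance. We consider any number $k$ of $G$-functions and
characterize all nonsingularity criteria that impose an open condition on each
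circuit of the digraph and are valid for all orders and all $G$-functions. Among the
criteria that compare circuit products, every nonempty compact convex set of positive
probability vectors gives one that cannot be improved. In particular, the weighted
geometric mean in the Ostrowski--Brualdi condition can be replaced by the weighted
harmonic mean. For a given pair of $G$-functions the resulting criterion contains
all thirteen of Song's, and it is strictly more general already for row and column
sums. For $k\ge2$, each circuit may also use its own $G$-function, at the cost of
the sharp factor $2\sqrt{k-1}$ per index. We derive eigenvalue inclusion regions,
one of which is exact for the given data when the digraph is a cactus, as it is for
irreducible tridiagonal matrices.

\medskip
{\it AMS classification (2020):} 15A18, 15A42, 15B48, 05C50
\end{abstract}

\section{Introduction}

Two classical theorems weaken strict diagonal dominance by comparing products of
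diagonal entries with products of row or column sums. Let
$A=[a_{i,j}]\in\C^{n\times n}$, $n\ge2$, and put
\[
d_i=|a_{i,i}|,\qquad r_i=\sum_{j\ne i}|a_{i,j}|,\qquad c_i=\sum_{j\ne i}|a_{j,i}|.
\]
For a nonnegative vector $x$ and a set of indices $S$, let
$\bar x_S=(\prod_{i\in S}x_i)^{1/|S|}$.

\medskip
{\bf Ostrowski's Theorem \cite{Os}:}
{\it If $0\le\gamma\le1$ and $d_id_j>(r_ir_j)^\gamma(c_ic_j)^{1-\gamma}$ for all
$i\ne j$, then $A$ is nonsingular.}

\medskip
{\bf Brualdi's Theorem \cite{Br}:}
{\it If $A$ is irreducible and $\bar d_C>\bar r_C$ for every circuit $C$ of its
digraph, then $A$ is nonsingular.}

\medskip
The functions $r$ and $c$ are examples of the $G$-functions of Nowosad and Hoffman
(see \cite{CV,Va}). Hoffman showed that $g^\gamma h^{1-\gamma}$ is a $G$-function
whenever $g$ and $h$ are \cite[Theorem 1]{CV}. Together with a theorem of Fan
\cite{Fa}, this extends Brualdi's condition to
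\begin{equation}\label{geo}
\bar d_C>\bar g_C^{\,\gamma}\,\bar h_C^{\,1-\gamma}\quad\text{for every circuit }C.
\end{equation}
Kolotilina \cite{K1,K2,K3} studied many conditions along arcs, paths and circuits.
Her mixed conditions in \cite{K3} involve the row and column sums of any finite
number of matrices diagonally similar to $A$, and they are the closest to our setting.
As far as we know, the earlier circuit conditions combine the different sums by
geometric or larger means. For the single function $r$, the sharpness of Brualdi's
theorem is treated in \cite{Va1,BBCH,ESS}.

Song \cite{So} considered conditions of the form $F(d,d)>F(g(A),h(A))$ with $F$
monotonic. His main result \cite[Theorem 3.4]{So} concerns thirteen families of
functions $F$. For each of them, the condition implies nonsingularity for every pair
of $G$-functions, and also for some other pairs.

In this paper we determine which conditions on circuits are valid for all orders and
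all $k$-tuples of $G$-functions. Theorem \ref{class} does this for open conditions,
and Theorem \ref{means} does it for conditions of the form
$\bar d_C>M_{|C|}(\bar g^{(1)}_C,\dots,\bar g^{(k)}_C)$ with arbitrary functions
$M_\ell$. Two special cases show what is gained. A matrix with nonzero diagonal
entries is generalized diagonally dominant if, for a fixed $\gamma\in[0,1]$,
\begin{equation}\label{harm}
\bar d_C>\Big(\frac{\gamma}{\bar g_C}+\frac{1-\gamma}{\bar h_C}\Big)^{-1}
\quad\text{for every circuit }C.
\end{equation}
The same conclusion holds for $k\ge2$ if
\begin{equation}\label{free}
\bar d_C>2\sqrt{k-1}\,\min_{1\le s\le k}\bar g^{(s)}_C\quad\text{for every circuit }C.
\end{equation}
Neither the mean in \eqref{harm} nor the constant in \eqref{free} can be lowered.
Condition \eqref{harm} follows from \eqref{geo}, and for a suitable $\gamma$ from each
of Song's conditions. It can improve on all of them by an arbitrarily large factor,
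even for $n=3$ and $(g,h)=(r,c)$. Criteria are always compared for the same
$G$-functions: if $g$ may be adapted to $A$, then $d>g(A)$ already characterizes
generalized diagonal dominance.

Section 2 collects notation and known lemmas. Section 3 contains the
characterizations. In Section 4 we derive explicit criteria and compare them with
those of \cite{So}. Section 5 treats eigenvalue inclusion regions, and Section 6
discusses what remains open.

\section{Notation and lemmas}

Let $\N=\{1,\dots,n\}$, let $e$ be the all-ones vector, and let $\rho(A)$ and
$\sigma(A)$ be the spectral radius and the spectrum of $A$. Inequalities, products
and powers of vectors are taken entrywise, with $0^0=1$. We fix $k\ge1$ and put
$\Delta=\{\theta\in\R_+^k:e^T\theta=1\}$.

The digraph of $A$ has an arc $(i,j)$ when $i\ne j$ and $a_{i,j}\ne0$. A
\emph{circuit} $C$ is a directed cycle without repeated vertices, so $|C|\ge2$. We
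write $A(C)$ for the product of the entries of $A$ along $C$. A \emph{cactus} is a
strongly connected digraph with at least two vertices in which every arc lies on
exactly one circuit.

\begin{definition}
The matrix $A$ is generalized diagonally dominant, written $A\in GDD$, if there is
$x>0$ with $d_ix_i>\sum_{j\ne i}|a_{i,j}|x_j$ for all $i\in\N$.
\end{definition}

We use the following standard facts \cite{BP}. A matrix in $GDD$ is nonsingular. We
have $A\in GDD$ if and only if the matrix with diagonal entries $d_i$ and
off-diagonal entries $-|a_{i,j}|$ has positive principal minors. It suffices to check
this on each strong component of the digraph.

\begin{definition}[\cite{CV,Va}]
Let $\mathcal F_n$ be the set of maps $g:\C^{n\times n}\to\R_+^n$ that depend only on
the moduli of the off-diagonal entries. Such a map is a $G$-function, written
$g\in\G_n$, if $d>g(A)$ always implies that $A$ is nonsingular.
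\end{definition}

The first lemma is essentially due to Fan \cite{Fa} and to Carlson and Varga \cite{CV}.

\begin{lemma}\label{fan}
Let $B=[|a_{i,j}|]-\diag(d)$.
\begin{itemize}
\item[\rm(i)] Let $g\in\G_n$ and let $V$ be a strong component with $|V|\ge2$. Then
$g_i(A)>0$ for $i\in V$, and $\rho([b_{i,j}/g_i(A)]_{i,j\in V})\le1$.
\item[\rm(ii)] If $y>0$ and $\rho(\diag(y)^{-1}B)\le1$, then $g(A)=y$ for some
$g\in\G_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $\eps>0$ let $D_\eps=\diag(g(A))+\eps I$ and $\rho_\eps=\rho(D_\eps^{-1}B)$.
The matrix $\rho_\eps D_\eps-B$ is singular, so $\rho_\eps<1$. The spectral radius of
a nonnegative matrix bounds the geometric mean of its entries along any circuit, and
also the spectral radius of any principal submatrix. Both claims follow as $\eps\to0$.

(ii) Form $x>0$ from Perron vectors of the diagonal blocks of $\diag(y)^{-1}B$ that
belong to the strong components. For any matrix $A'$, put
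$f_i(A')=x_i^{-1}\sum_j|a'_{i,j}|x_j$, where the sum is over the $j\ne i$ in the
strong component of $i$ for $A'$. Then $f\in\G_n$ and $f(A)\le y$. Add the constant
vector $y-f(A)$ to $f$.
\end{proof}

\begin{lemma}\label{holder}
For $\ell\ge2$ and $w,\eta_2,\dots,\eta_\ell\in\R_+^k$,
\[
\inf_{u_2,\dots,u_\ell>0}\Big(\sum_{s=1}^k\frac{w_s}{u_{2s}\cdots u_{\ell s}}\Big)
\prod_{j=2}^\ell\Big(\sum_{s=1}^k\eta_{js}u_{js}\Big)
=\Big(\sum_{s=1}^k(w_s\eta_{2s}\cdots\eta_{\ell s})^{1/\ell}\Big)^\ell .
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives ``$\ge$''. For positive data, equality holds at
$u_{js}=(w_s\eta_{2s}\cdots\eta_{\ell s})^{1/\ell}/\eta_{js}$. The general case
follows because the left side is nondecreasing in the data and the right side is
continuous.
\end{proof}

\begin{lemma}[Minimax theorem \cite{Si}]\label{minimax}
Let $P$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $P$ compact. If
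$\psi:P\times Y\to\R$ is continuous, concave in its first argument and convex in its
second, then $\max_P\inf_Y\psi=\inf_Y\max_P\psi$.
\end{lemma}

\section{Circuit criteria for $G$-function tuples}

Given $g^{(1)},\dots,g^{(k)}\in\G_n$ and a matrix $A$ with $d>0$, we attach to each
index $i$ the \emph{label}
\[
z_i=(z_{i0},z_{i1},\dots,z_{ik})=\big(d_i,\,g_i^{(1)}(A),\dots,g_i^{(k)}(A)\big).
\]
By Lemma \ref{fan}, the labels on circuits lie in $Z=(0,\infty)^{k+1}$. The
\emph{word} of a circuit is the sequence of its labels. We often write $g^{(s)}$ for
$g^{(s)}(A)$. Sums over $s$ always run from $1$ to $k$.

\begin{definition}
A circuit criterion is a set $\Omega=\bigcup_{\ell\ge2}\Omega_\ell$, where each
$\Omega_\ell\subseteq Z^\ell$ is invariant under cyclic shifts. It is open if every
$\Omega_\ell$ is open. A matrix $A$, together with $k$ $G$-functions, passes $\Omega$
if $d>0$ and the word of every circuit lies in $\Omega$. The criterion is valid if,
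for all $n$ and all $g^{(1)},\dots,g^{(k)}\in\G_n$, every matrix that passes it is
nonsingular.
\end{definition}

\begin{definition}
For a word $(z_1,\dots,z_\ell)\in Z^\ell$ and $\theta_1,\dots,\theta_\ell\in\Delta$, put
\begin{equation}\label{Phi}
\Phi=\sum_{s}\prod_{j=1}^\ell\Big(\frac{\theta_{js}z_{j0}}{z_{js}}\Big)^{1/\ell}.
\end{equation}
Let $\Pi_1,\dots,\Pi_\ell\subseteq\Delta$ be nonempty. The word is dominant for these
sets if, for every position $m$ and every $\theta_m\in\Pi_m$, there are
$\theta_j\in\Pi_j$, $j\ne m$, with $\Phi\ge1$. It is strictly dominant if the same
holds with $\Phi>1$.
\end{definition}

We begin with a sufficient condition. Its proof is an induction on ratios of
principal minors. This device, and the use of tree-like examples in the converse, are
modelled on work of Heilmann and Lieb \cite{HL}, Shearer \cite{Sh}, and Scott and Sokal
\cite{SS} on matching and independence polynomials.

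\begin{theorem}\label{suff}
Let $g^{(1)},\dots,g^{(k)}\in\G_n$, let $A$ have $d>0$, and let a nonempty set
$\Pi_i\subseteq\Delta$ be given for each $i\in\N$. If the word of every circuit is
strictly dominant for the sets at its vertices, then $A\in GDD$.
\end{theorem}

\begin{proof}
It suffices to treat a strong component $V$ with $|V|\ge2$. For $0\le s\le k$, let
$B_s$ be the matrix on $V$ with zero diagonal and off-diagonal entries
$|a_{i,j}|/z_{is}$. For $S\subseteq V$, let $\delta_s(S)$ be the principal minor of
$I-B_s$ on $S$, with $\delta_s(\emptyset)=1$. For $v\in S$ put
\[
R_s(S,v)=\delta_s(S)/\delta_s(S\setminus\{v\}).
\]
If $s\ge1$, then $B_s$ is irreducible and $\rho(B_s)\le1$ by Lemma \ref{fan}. Its
proper principal submatrices therefore have spectral radius less than $1$. Hence
$\delta_s(S)>0$ for $S\ne V$, and $\delta_s(V)\ge0$.

We prove by induction on $|S|$ that $\delta_0(S)>0$ and
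\begin{equation}\label{ind}
R_0(S,v)\ge\sum_s\theta_sR_s(S,v)\qquad(v\in S,\ \theta\in\Pi_v).
\end{equation}
This is trivial for $S=\emptyset$. Fix $v\in S$ and $\theta\in\Pi_v$. Grouping the
permutations in the determinant by their cycle through $v$ gives, for $0\le s\le k$,
\begin{equation}\label{exp}
1-R_s(S,v)=\sum_CT_s(C),\qquad
T_s(C)=B_s(C)\frac{\delta_s(S\setminus C)}{\delta_s(S\setminus\{v\})},
\end{equation}
where $C$ runs over the circuits in $S$ through $v$. If there is no such circuit, all
$R_s(S,v)$ equal $1$ and both claims hold.

Otherwise let $C=(v_1,\dots,v_\ell)$ be one of them, with $v_1=v$. Put
\[
u_{js}=R_s(S\setminus\{v_1,\dots,v_{j-1}\},v_j)>0\quad(2\le j\le\ell,\ 0\le s\le k).
\]
Then $T_s(C)=B_s(C)/(u_{2s}\cdots u_{\ell s})$. Take $\theta_1=\theta$ at $v_1$, and
choose $\theta_j\in\Pi_{v_j}$, $j\ge2$, with $\Phi>1$. The induction hypothesis gives
$u_{j0}\ge\sum_s\theta_{js}u_{js}$. With $w_s=\theta_{1s}\prod_{i\in C}z_{i0}/z_{is}$,
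Lemma \ref{holder} yields
\[
\frac{\sum_s\theta_{1s}T_s(C)}{T_0(C)}
=\Big(\sum_s\frac{w_s}{u_{2s}\cdots u_{\ell s}}\Big)\prod_{j=2}^\ell u_{j0}
\ge\Phi^\ell>1 .
\]
Multiply by $T_0(C)$ and sum over $C$. By \eqref{exp}, we obtain \eqref{ind} with
strict inequality. Its right side is nonnegative, so $\delta_0(S)>0$.

Thus all principal minors of $I-B_0$ are positive, and $A\in GDD$.
\end{proof}

Conversely, every valid criterion produces such sets.

\begin{theorem}\label{nec}
Let $\Omega$ be a circuit criterion. Suppose that no singular matrix whose digraph is
a cactus passes $\Omega$, for any choice of $G$-functions. Then there are nonempty
compact convex sets $\Pi(z)\subseteq\Delta$, $z\in Z$, such that every
$(z_1,\dots,z_\ell)\in\Omega$ is dominant for $\Pi(z_1),\dots,\Pi(z_\ell)$.

If membership in each $\Omega_\ell$ depends only on the entrywise product
$z_1\cdots z_\ell$, then $\Pi(z)$ can be taken independent of $z$.
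\end{theorem}

\begin{proof}
Let $K(z)\subseteq\R_+^{k+1}$, $z\in Z$, be the smallest family of sets that contain
$0$, are closed under sums and positive multiples, and obey the following rule.
\begin{itemize}
\item[(R)] Let $(z_1,\dots,z_\ell)\in\Omega$. For $2\le j\le\ell$, let
$f^{(j)}\in K(z_j)$ have all coordinates less than $1$. Then $K(z_1)$ contains the
vector $f$ with
\[
f_s=\prod_{j=1}^\ell z_{js}^{-1}\prod_{j=2}^\ell\big(1-f^{(j)}_s\big)^{-1},
\qquad 0\le s\le k.
\]
\end{itemize}
Every element of $K(z)$ is obtained from $0$ by finitely many of these operations.

\emph{Step 1. Realization by matrices.} We claim that for every $f\in K(z)$ there are
\begin{itemize}
\item a matrix $B\ge0$ with zero diagonal, whose digraph is a cactus or a single vertex;
\item labels $\zeta_i\in Z$ for which all words of circuits lie in $\Omega$, and a
root $o$ with $\zeta_o=z$;
\item positive vectors $x^{(0)},\dots,x^{(k)}$ with $x^{(s)}_o=1$ and
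\begin{equation}\label{real}
(Bx^{(s)})_i=\zeta_{is}x_i^{(s)}\quad(i\ne o),\qquad (Bx^{(s)})_o=\zeta_{os}f_s .
\end{equation}
\end{itemize}
A single vertex realizes $0$. Positive multiples are realized by scaling row $o$.
Sums are realized by identifying the roots of two disjoint realizations, which creates
no new circuit.

For (R), take disjoint realizations of $f^{(2)},\dots,f^{(\ell)}$ with roots
$o_2,\dots,o_\ell$. Add a new root $o_1$ with label $z_1$, and arcs
$o_1\to o_2\to\dots\to o_\ell\to o_1$ of weight $1$. These arcs form the only new
circuit. On the $j$th realization multiply $x^{(s)}$ by $t_{js}$, where
\[
t_{\ell+1,s}=1,\qquad t_{js}=\frac{t_{j+1,s}}{z_{js}(1-f_s^{(j)})}.
\]
At $o_j$, $j\ge2$, the new value of $Bx^{(s)}$ is
$t_{js}z_{js}f_s^{(j)}+t_{j+1,s}=z_{js}t_{js}$. At $o_1$ it is $t_{2s}=z_{1s}f_s$. So
\eqref{real} holds.

\emph{Step 2. The sets $\Pi(z)$.} Every $f\in K(z)$ satisfies
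$f_0\le\max_{s\ge1}f_s$. Indeed, otherwise we may scale $f$ so that $f_0=1$ and
$f_s<1$ for $s\ge1$. By \eqref{real}, the matrix $A=\diag(\zeta_{i0})-B$ then
annihilates $x^{(0)}$, and $\rho(\diag(\zeta_{is})^{-1}B)\le1$ for $s\ge1$. Since
$f\ne0$, the digraph of $A$ is a cactus. Lemma \ref{fan}(ii) gives $G$-functions with
$g_i^{(s)}(A)=\zeta_{is}$. Thus $A$ passes $\Omega$, a contradiction.

By Lemma \ref{minimax} on $\Delta\times K(z)$, the compact convex set
\[
\Pi(z)=\Big\{\theta\in\Delta:\ f_0\le\sum_s\theta_sf_s\ \text{ for all }f\in K(z)\Big\}
\]
is therefore nonempty.

\emph{Step 3. A dual description.} Let $u\in(0,\infty)^k$ satisfy $\theta^Tu<1$ for
all $\theta\in\Pi(z)$. We claim that some $f\in K(z)$ has all coordinates less than
$1$ and satisfies
\begin{equation}\label{dual}
\frac{1-f_s}{1-f_0}\ge u_s,\qquad 1\le s\le k.
\end{equation}
On $\Delta\times K(z)$ consider $\psi(\theta,h)=\sum_s\theta_s(u_s-1+h_s-h_0)$. Its
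infimum over $h$ is $\theta^Tu-1<0$ if $\theta\in\Pi(z)$, and is $-\infty$ otherwise.
Lemma \ref{minimax} gives $h\in K(z)$ with $u_s<1+h_0-h_s$ for all $s\ge1$. Then
$f=h/(1+h_0)$ has the required properties.

\emph{Step 4. Dominance.} Let $(z_1,\dots,z_\ell)\in\Omega$. By cyclic invariance it
suffices to treat the first position. Fix $\theta_1\in\Pi(z_1)$ and put
$w_s=\theta_{1s}\prod_{j=1}^\ell z_{j0}/z_{js}$. Take any
$u_2,\dots,u_\ell\in(0,\infty)^k$ and any numbers
$m_j>\max_{\eta\in\Pi(z_j)}\eta^Tu_j$. Step 3, applied to $u_j/m_j$, gives
$f^{(j)}\in K(z_j)$, and (R) then gives $f\in K(z_1)$. By the definition of
$\Pi(z_1)$ and \eqref{dual},
\[
1\le\sum_s\theta_{1s}\frac{f_s}{f_0}
=\sum_sw_s\prod_{j=2}^\ell\frac{1-f_0^{(j)}}{1-f_s^{(j)}}
\le\Big(\sum_s\frac{w_s}{u_{2s}\cdots u_{\ell s}}\Big)\prod_{j=2}^\ell m_j .
\]
Let each $m_j$ decrease to its lower bound, and write $u_{js}=\exp(y_{js})$. We find
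that, for every $y$, the function
\[
\psi(\eta,y)=\log\sum_sw_s\exp\Big(-\sum_{j=2}^\ell y_{js}\Big)
+\sum_{j=2}^\ell\log\sum_s\eta_{js}\exp(y_{js})
\]
has a nonnegative maximum over $\eta\in\Pi(z_2)\times\dots\times\Pi(z_\ell)$. This
function is continuous, concave in $\eta$ and convex in $y$. By Lemma \ref{minimax},
a single $\eta$ satisfies $\psi(\eta,y)\ge0$ for all $y$. By Lemma \ref{holder}, this
means that $\Phi\ge1$ for $\theta_1,\eta_2,\dots,\eta_\ell$.

\emph{Step 5. Product criteria.} Suppose that membership depends only on the product,
and let $z'\in Z$. In (R) we may replace $(z_1,z_2)$ by $(z',z_1z_2/z')$ without
leaving $\Omega$ or changing the formula for $f$. By induction on the number of
operations, every element of one set $K(z)$ lies in all of them. So $K(z)$ and
$\Pi(z)$ do not depend on $z$.
\end{proof}

\begin{theorem}\label{class}
For an open circuit criterion $\Omega$ the following are equivalent:
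\begin{itemize}
\item[\rm(a)] $\Omega$ is valid;
\item[\rm(b)] no singular matrix whose digraph is a cactus passes $\Omega$;
\item[\rm(c)] there are nonempty compact convex sets $\Pi(z)\subseteq\Delta$,
$z\in Z$, such that every $(z_1,\dots,z_\ell)\in\Omega$ is dominant for
$\Pi(z_1),\dots,\Pi(z_\ell)$;
\item[\rm(d)] every matrix that passes $\Omega$ belongs to $GDD$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (d) implies (a), and (a) implies (b). By Theorem \ref{nec}, (b) implies (c).
Assume (c), and let $A$ pass $\Omega$. Multiply the diagonal of $A$ by $t<1$, which
does not change the values of the $G$-functions. For $t$ near $1$ the new matrix still
passes $\Omega$, by openness. Let $z_i'$ be its labels, and put $\Pi_i=\Pi(z_i')$ for
indices on circuits and $\Pi_i=\Delta$ elsewhere. Passing from the $z_i'$ back to the
$z_i$ divides $\Phi$ by $t$. Hence the words of $A$ are strictly dominant, and
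Theorem \ref{suff} applies.
\end{proof}

For criteria that compare circuit products, the answer is given by explicit means.

\begin{definition}
For a nonempty compact convex set $\Pi\subseteq\Delta$, $\ell\ge2$, $y\in\R_+^k$ and
$x\in(0,\infty)^k$, let
\[
L_{\Pi,\ell}(y)=\min_{\theta\in\Pi}\max_{\eta\in\Pi}
\sum_s\theta_s^{1/\ell}\eta_s^{1-1/\ell}y_s,\qquad
H_{\Pi,\ell}(x)=\frac1{L_{\Pi,\ell}(1/x_1,\dots,1/x_k)} .
\]
\end{definition}

The choice $\eta=\theta$ and H\"older's inequality give
\begin{equation}\label{bounds}
\min_{\theta\in\Pi}\theta^Ty\le L_{\Pi,\ell}(y)\le
\min_{\theta\in\Pi}\Big(\sum_s\theta_sy_s^\ell\Big)^{1/\ell}.
\end{equation}
Both $L_{\Pi,\ell}$ and $H_{\Pi,\ell}$ are continuous, nondecreasing and homogeneous
of degree one, and they equal $1$ at $e$. If $\Pi=\{\theta\}$, then $H_{\Pi,\ell}$ is
the harmonic mean with weights $\theta$.

\begin{theorem}\label{means}
Let $M_\ell:(0,\infty)^k\to(0,\infty)$, $\ell\ge2$, be arbitrary functions, and
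consider the criterion
\begin{equation}\label{M}
\bar d_C>M_{|C|}\big(\bar g_C^{(1)},\dots,\bar g_C^{(k)}\big)
\quad\text{for every circuit }C .
\end{equation}
\begin{itemize}
\item[\rm(i)] It is valid if and only if there is a nonempty compact convex set
$\Pi\subseteq\Delta$ with $M_\ell\ge H_{\Pi,\ell}$ for all $\ell\ge2$. In that case
every matrix that passes it belongs to $GDD$.
\item[\rm(ii)] Let $\Pi\subseteq\Delta$ be a nonempty compact convex set of positive
vectors. If \eqref{M} is valid and $M_\ell\le H_{\Pi,\ell}$ for all $\ell$, then
$M_\ell=H_{\Pi,\ell}$ for all $\ell$. Different such sets give different sequences
$(H_{\Pi,\ell})_{\ell\ge2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On a circuit of length $\ell$, put $\theta$ at one vertex and $\eta$ at all the
others. Then $\Phi=\bar d_C\sum_s\theta_s^{1/\ell}\eta_s^{1-1/\ell}/\bar g_C^{(s)}$.
So if $M_\ell\ge H_{\Pi,\ell}$, Theorem \ref{suff} applies with all $\Pi_i=\Pi$.

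Conversely, let \eqref{M} be valid. Theorem \ref{nec} gives one set $\Pi$ for all
labels. Let $x>0$ and $t>M_\ell(x)$. The word consisting of $\ell$ copies of $(t,x)$
belongs to the criterion. Hence for each $\theta\in\Pi$ there are
$\eta_2,\dots,\eta_\ell\in\Pi$ with
\[
t\sum_s(\theta_s\eta_{2s}\cdots\eta_{\ell s})^{1/\ell}/x_s\ge1 .
\]
By the arithmetic-geometric mean inequality, this remains true when each $\eta_j$ is
replaced by their average, which lies in $\Pi$. Thus $t\ge H_{\Pi,\ell}(x)$. Let $t$
decrease to $M_\ell(x)$.

(ii) By (i), it suffices to show that $L_{\Pi',\ell}\ge L_{\Pi,\ell}$ for all $\ell$
forces $\Pi'=\Pi$. Apply \eqref{bounds} with $\ell=2$ and $y=e+\eps w$, where
$w\in\R^k$ and $\eps>0$ is small:
\[
1+\eps\min_{\theta\in\Pi}\theta^Tw\le L_{\Pi,2}(y)\le L_{\Pi',2}(y)
\le1+\eps\min_{\theta\in\Pi'}\theta^Tw+O(\eps^2).
\]
Since $w$ is arbitrary, $\Pi'\subseteq\Pi$. As $\ell\to\infty$, we have
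$\theta_s^{1/\ell}\eta_s^{1-1/\ell}\to\eta_s$ uniformly on $\Pi\times\Pi$. Hence
$\max_{\Pi'}\eta^Ty\ge\max_\Pi\eta^Ty$ for all $y>0$. Adding multiples of $e$ extends
this to all $y\in\R^k$, so $\Pi\subseteq\Pi'$.
\end{proof}

For $k=1$ we have $H_{\Pi,\ell}(x)=x$, and the sufficiency in (i) is Brualdi's theorem
for a $G$-function.

\section{Explicit criteria for generalized diagonal dominance}

We first prove that \eqref{harm} and \eqref{free} are valid and sharp.

\begin{theorem}\label{thmharm}
Let $k=2$, and let $M_\ell=M$ be independent of $\ell$. Then \eqref{M} is valid if and
only if there is $\gamma\in[0,1]$ such that
\[
M(x_1,x_2)\ge\Big(\frac\gamma{x_1}+\frac{1-\gamma}{x_2}\Big)^{-1}
\quad\text{for all }x_1,x_2>0 .
\]
\end{theorem}

\begin{proof}
For sufficiency take $\Pi=\{(\gamma,1-\gamma)\}$ in Theorem \ref{means}. For
necessity, write the set given by that theorem as
$\Pi=\{(\cos^2\phi,\sin^2\phi):a\le\phi\le b\}$, where $0\le a\le b\le\pi/2$. Then
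\[
L_{\Pi,2}(y)=\min_{\phi\in[a,b]}\max_{\chi\in[a,b]}
\Big[\frac{y_1+y_2}2\cos(\phi-\chi)+\frac{y_1-y_2}2\cos(\phi+\chi)\Big].
\]
Choose $\phi=b$ if $y_1\ge y_2$, and $\phi=a$ otherwise. In both cases
\[
L_{\Pi,2}(y)\le\frac{y_1+y_2}2+\frac{y_1-y_2}2\cos(a+b)=\gamma y_1+(1-\gamma)y_2,
\]
where $\gamma=(1+\cos(a+b))/2$. Now use $M\ge H_{\Pi,2}$.
\end{proof}

\begin{theorem}\label{thmfree}
Let $k\ge2$ and $\kappa_\ell>0$. The criterion
$\bar d_C>\kappa_{|C|}\min_s\bar g_C^{(s)}$ is valid if and only if there is
$m\in(0,1/k]$ such that
\begin{equation}\label{kappa}
\kappa_\ell^{\,\ell}\;m\,\big(1-(k-1)m\big)^{\ell-1}\ge1\quad\text{for all }\ell\ge2 .
\end{equation}
For a constant $\kappa_\ell=\kappa$, it is valid if and only if $\kappa\ge2\sqrt{k-1}$.
\end{theorem}

\begin{proof}
By Theorem \ref{means} and continuity, validity means that some $\Pi$ satisfies
$\kappa_\ell L_{\Pi,\ell}(y)\ge\max_sy_s$ for all $\ell$ and all $y\ge0$. By
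monotonicity and homogeneity it suffices to test the unit vectors. With
$m_s=\min_\Pi\theta_s$ and $m_s'=\max_\Pi\theta_s$, the condition becomes
\[
\kappa_\ell^{\,\ell}\,m_s(m_s')^{\ell-1}\ge1\quad\text{for all $s$ and $\ell$}.
\]
If it holds, choose $s$ with the least $m_s$ and call this value $m$. Then
$0<m\le1/k$ and $m_s'\le1-(k-1)m$, which gives \eqref{kappa}. Conversely, given
\eqref{kappa}, take $\Pi=\{\theta\in\Delta:\theta\ge me\}$.

For constant $\kappa$, the case $\ell=2$ of \eqref{kappa} requires
$\kappa^2\ge4(k-1)$. For $m=1/(2k-2)$, condition \eqref{kappa} reads
$\kappa^\ell\ge(k-1)2^\ell$, which holds for all $\ell\ge2$ when
$\kappa\ge2\sqrt{k-1}$.
\end{proof}

We now turn to the setting of \cite{So}, where $k=2$ and the digraph is not used. Let
$F:\R_+^n\times\R_+^n\to\R_+^m$ be monotonic, that is, nondecreasing in every
variable. The set $\G^F$ of \emph{$G$-function pairs} consists of all
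$(g,h)\in\mathcal F_n\times\mathcal F_n$ for which $F(d,d)>F(g(A),h(A))$ always implies
that $A$ is nonsingular.

The thirteen functions of \cite[Definition 3.3]{So} have components $F_{ij}$,
$i\ne j$. Each is a monomial, or arises from a monomial when weighted geometric means
of terms that coincide for $x=y$ are replaced by arithmetic means. Hence each satisfies
\begin{equation}\label{song}
F_{ij}(x,y)\ge x_i^{p}\,y_i^{q}\,x_j^{p'}y_j^{q'},\quad\text{with equality if }x=y,
\end{equation}
for fixed exponents $p,q,p',q'\ge0$ that are not all zero.

Extend $H_{\Pi,\ell}$ to $\R_+^2$ as the limit of $H_{\Pi,\ell}(x+\eps e)$ for
$\eps\downarrow0$, and define the monotonic function
\[
F_\Pi(x,y)=\big[H_{\Pi,|S|}(\bar x_S,\bar y_S),\ \ S\subseteq\N,\ |S|\ge2\big].
\]
We write $F_\gamma$ when $\Pi=\{(\gamma,1-\gamma)\}$.

\begin{theorem}\label{pairs}
Let $k=2$.
\begin{itemize}
\item[\rm(i)] For every nonempty compact convex $\Pi\subseteq\Delta$, the set
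$\G_n\times\G_n$ is a proper subset of $\G^{F_\Pi}$.
\item[\rm(ii)] Let $F$ satisfy \eqref{song}, and put $\gamma=(p+p')/(p+q+p'+q')$. For
$d,x,y\in\R_+^n$, the inequality $F(d,d)>F(x,y)$ implies
\begin{equation}\label{OB}
d_id_j>(x_ix_j)^\gamma(y_iy_j)^{1-\gamma}\quad\text{for all }i\ne j,
\end{equation}
and \eqref{OB} implies $F_\gamma(d,d)>F_\gamma(x,y)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The components of $F_\Pi(d,d)$ are the numbers $\bar d_S$. So
$F_\Pi(d,d)>F_\Pi(g(A),h(A))$ implies $d>0$ and \eqref{M} with $M_\ell=H_{\Pi,\ell}$.
The inclusion follows from Theorem \ref{means}.

To see that it is proper, take $\theta\in\Pi$. By symmetry we may assume $\theta_2>0$.
Choose $t\in(0,1)$ with $\theta_1t^{-n}+\theta_2/4\le1$. By \eqref{bounds},
$H_{\Pi,\ell}(t,2)\ge1$ for $2\le\ell\le n$. Hence $F_\Pi(tr,2r)\ge F_\Pi(r,r)$, and
$(tr,2r)\in\G^{F_\Pi}$. The singular matrix $nI-ee^T$ shows that $tr\notin\G_n$.

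(ii) Apply \eqref{song}, multiply the inequalities for $(i,j)$ and $(j,i)$, and take a
root. This gives \eqref{OB}. Multiplying \eqref{OB} over the pairs in $S$ gives
$\bar d_S>\bar x_S^{\,\gamma}\bar y_S^{\,1-\gamma}$. The geometric mean is at least the
harmonic mean with the same weights.
\end{proof}

Thus the functions $F_\gamma$ alone give the inclusion $\G_n\times\G_n\subseteq\G^F$
for all thirteen families. The next example shows that they accept more matrices.

\begin{example}\label{ex}
For $t\ge4$ let
\[
A=\begin{bmatrix}16/t^2&1&1\\1&t^2&2t^2-1\\1&1&t^2\end{bmatrix},\qquad
r=\begin{bmatrix}2\\2t^2\\2\end{bmatrix},\qquad
c=\begin{bmatrix}2\\2\\2t^2\end{bmatrix}.
\]
Every set of at least two indices carries a circuit, and
\[
\begin{array}{c|cccc}
S&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\\hline
\bar d_S&4&4&t^2&(16t^2)^{1/3}\\
\bar r_S&2t&2&2t&(8t^2)^{1/3}\\
\bar c_S&2&2t&2t&(8t^2)^{1/3}
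\end{array}
\]
The harmonic mean of $2$ and $2t$ is $4t/(t+1)<4$. Hence
$F_{1/2}(d,d)>F_{1/2}(r,c)$, and $A\in GDD$. On the other hand, \eqref{geo} for
$(r,c)$ requires $4>2t^{\max\{\gamma,1-\gamma\}}\ge2\sqrt t$, which is false. So
\eqref{geo} and the thirteen conditions of \cite{So} fail for $(r,c)$, whatever their
parameters. They still fail after the diagonal is multiplied by $\sqrt t/2$.
\end{example}

Lengthening the list in \cite{So} by similar formulas would not reach this example.
Call $F$ \emph{geometrically convex} if each component $F_i$ is positive at positive
arguments and $\log F_i(\exp u,\exp v)$ is convex in $(u,v)$. This class contains every
function built from the variables and positive constants by sums, products, positive
powers and maxima.

\begin{theorem}\label{barrier}
Let $F$ be monotonic and geometrically convex, with $\G_n\times\G_n\subseteq\G^F$. If
$d,x,y>0$ and $F(d,d)>F(x,y)$, then \eqref{OB} holds for some $\gamma\in[0,1]$.
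\end{theorem}

\begin{proof}
Suppose not, and put $\tau^{(1)}=\log(d/x)$ and $\tau^{(2)}=\log(d/y)$. By
Lemma \ref{minimax} there is a probability vector $(\mu_{ij})_{i<j}$ with
\[
\sum_{i<j}\mu_{ij}\big(\tau_i^{(s)}+\tau_j^{(s)}\big)\le0,\qquad s=1,2.
\]
The function $F$ is continuous at positive arguments. So we may enlarge $x$ and $y$
slightly, and then perturb $\mu$, to make both sums negative and all $\mu_{ij}$
positive while keeping $F(d,d)>F(x,y)$.

Put $\mu_{ji}=\mu_{ij}$, $\mu_{ii}=0$, $\nu_i=\sum_j\mu_{ij}$ and $P=[\mu_{ij}/\nu_i]$.
Then $P$ is irreducible, $Pe=e$ and $\nu^TP=\nu^T$. The Perron root of
$\diag(\exp(\eps\tau^{(s)}))P$ has derivative $\nu^T\tau^{(s)}/\nu^Te<0$ at $\eps=0$,
so it is less than $1$ for small $\eps>0$. By Lemma \ref{fan}(ii), the singular matrix
$A=\diag(d)(I-P)$ has $g(A)=d^{1-\eps}x^\eps$ and $h(A)=d^{1-\eps}y^\eps$ for some
$g,h\in\G_n$. Convexity gives
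\[
F(g(A),h(A))\le F(d,d)^{1-\eps}F(x,y)^\eps<F(d,d),
\]
which contradicts $(g,h)\in\G^F$.
\end{proof}

\section{Eigenvalue inclusion regions}

Fix $g^{(1)},\dots,g^{(k)}\in\G_n$, and let $\Lambda=\{a_{1,1},\dots,a_{n,n}\}$.

\begin{definition}
For a circuit $C$ of $A$, $\lambda\in\C$ and $\theta=(\theta_1,\dots,\theta_n)\in\Delta^n$,
put
\[
\Phi_C(\lambda,\theta)=\sum_s\prod_{i\in C}
\Big(\frac{\theta_{is}|\lambda-a_{i,i}|}{g_i^{(s)}(A)}\Big)^{1/|C|}.
\]
With $C$ running over the circuits of $A$, and $\Pi\subseteq\Delta$ nonempty, compact
and convex, define
\begin{align*}
\Gamma_\Pi(A)&=\Lambda\cup\bigcup_C\Big\{\lambda:\prod_{i\in C}|\lambda-a_{i,i}|\le
H_{\Pi,|C|}\big(\bar g_C^{(1)},\dots,\bar g_C^{(k)}\big)^{|C|}\Big\},\\
\Gamma_*(A)&=\Lambda\cup\bigcap_{\theta\in\Delta^n}\bigcup_C
\{\lambda:\Phi_C(\lambda,\theta)\le1\}.
\end{align*}
\end{definition}

\begin{theorem}\label{incl}
For every $A\in\C^{n\times n}$ and every such $\Pi$, we have
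$\sigma(A)\subseteq\Gamma_\Pi(A)\cap\Gamma_*(A)$.
\end{theorem}

\begin{proof}
The matrices $A$ and $\lambda I-A$ have the same digraph and the same values of the
$G$-functions. If $\lambda\notin\Gamma_\Pi(A)$, then $\lambda I-A$ is nonsingular by
Theorem \ref{means}. If $\lambda\notin\Gamma_*(A)$, choose $\theta$ with
$\Phi_C(\lambda,\theta)>1$ for all $C$, and apply Theorem \ref{suff} with
$\Pi_i=\{\theta_i\}$.
\end{proof}

Let $k=2$. Taking all $\theta_i$ equal shows that
$\Gamma_*(A)\subseteq\Gamma_{\{(\gamma,1-\gamma)\}}(A)$ for every $\gamma$. By
Theorem \ref{pairs}(ii), $\Gamma_*(A)$ therefore lies in each of the regions that the
thirteen functions give in \cite[Theorem 5.1]{So} for the same pair. In
Example \ref{ex}, with the pair $(r,c)$, the point $0$ lies in all those regions but
not in $\Gamma_*(A)$.

For a cactus, no use of the same data gives a smaller region, whether or not it
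proceeds circuit by circuit. Let $\mathcal E(A)$ be the set of $A'\in\C^{n\times n}$
such that $A'$ has the same diagonal as $A$, every arc of $A'$ is an arc of $A$, and
$h^{(s)}(A')=g^{(s)}(A)$, $1\le s\le k$, for some $h^{(1)},\dots,h^{(k)}\in\G_n$.

\begin{theorem}\label{sharp}
If the digraph of $A$ is a cactus, in particular if $A$ is irreducible and
tridiagonal, then
\[
\Gamma_*(A)=\bigcup_{A'\in\mathcal E(A)}\sigma(A').
\]
\end{theorem}

\begin{proof}
Theorem \ref{incl}, applied to $A'$ and the $h^{(s)}$, gives ``$\supseteq$''. The
diagonal part of $A$ lies in $\mathcal E(A)$ by Lemma \ref{fan}. So it remains to treat
$\lambda\in\Gamma_*(A)\setminus\Lambda$. Put $D=\diag(|\lambda-a_{i,i}|)$ and
$G_s=\diag(g^{(s)}(A))$, and let $0<\eps<1$.

Each $\Phi_C(\lambda,\cdot)$ is a sum of geometric means, so it is continuous and
concave on $\Delta^n$. By Lemma \ref{minimax} and a small perturbation, there is a
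positive probability vector $(\mu_C)$ on the circuits with
\[
\sum_C\mu_C\Phi_C(\lambda,\theta)\le1+\eps\quad\text{for all }\theta\in\Delta^n.
\]
Put $\nu_i=\sum_{C\ni i}\mu_C/|C|$. Then $\nu_i>0$ and $\sum_i\nu_i=1$. The function
\[
\sum_C\mu_C\log\Phi_C(\lambda,\theta)+\eps\sum_{i,s}\nu_i\log\theta_{is}
\]
tends to $-\infty$ when some $\theta_{is}$ tends to $0$, so it attains its maximum at
a positive $\theta\in\Delta^n$. Write $\Phi_C$ for the value of
$\Phi_C(\lambda,\theta)$ at this point, and $\omega_{Cs}\Phi_C$ for its $s$th summand.
The Lagrange conditions are
\begin{equation}\label{lag}
\sum_{C\ni i}\frac{\mu_C\,\omega_{Cs}}{|C|\,\theta_{is}}+\frac{\eps\nu_i}{\theta_{is}}
=(1+k\eps)\nu_i .
\end{equation}
The multiplier on the right is found by multiplying by $\theta_{is}$ and summing
over $s$.

For an arc $(i,j)$, let $C$ be the unique circuit containing it, and set
\[
p_{i,j}=\frac{\mu_C}{|C|\nu_i},\qquad
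b_{i,j}=\frac{|\lambda-a_{i,i}|\,p_{i,j}}{\Phi_C},\qquad
q^{(s)}_{i,j}=\frac{p_{i,j}\,\omega_{Cs}}{\theta_{is}} .
\]
Let all other entries of the matrices $P$, $B$ and $Q_s$ be zero. Then $Pe=e$. By
\eqref{lag}, the row sums of $Q_s$ are at most $1+k\eps$. The definition of
$\omega_{Cs}$ gives $Q_s(C)=(G_s^{-1}B)(C)$ for every circuit. So $Q_s$ and
$G_s^{-1}B$ have the same characteristic polynomial, and
\[
\rho(G_s^{-1}B)\le1+k\eps,\qquad 1\le s\le k.
\]
For a lower bound on $\rho(D^{-1}B)$ we use a standard averaging argument (compare
\cite{FK}). Let $x>0$ be a Perron vector of $D^{-1}B$. Apply Jensen's inequality with
weights $p_{i,j}$ to row $i$ of the eigenvalue equation, and average over $i$ with
weights $\nu_i$. This gives
\begin{align*}
\log\rho(D^{-1}B)&\ge\sum_C\frac{\mu_C}{|C|}\sum_{(i,j)\in C}\log\frac{x_j}{x_i\Phi_C}\\
&=-\sum_C\mu_C\log\Phi_C\ \ge\ -\log(1+\eps).
\end{align*}

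Replace the entries of $B$ along each circuit $C$ by $B(C)^{1/|C|}$. This preserves
all circuit products, and hence all these spectral radii. The new entries are at most
$(1+k)\bar g_C^{(1)}$, since $\rho(G_1^{-1}B)\le1+k$. Letting $\eps\to0$ along a
subsequence, we obtain $B\ge0$, supported on the arcs of $A$, with
\[
\rho(G_s^{-1}B)\le1\le\rho(D^{-1}B),\qquad 1\le s\le k.
\]
Scale $B$ down so that $\rho(D^{-1}B)=1$. Put
$U=\diag\big((\lambda-a_{i,i})/|\lambda-a_{i,i}|\big)$ and $A'=\diag(a_{i,i})+UB$. Then
$A'\in\mathcal E(A)$ by Lemma \ref{fan}(ii), and $\lambda I-A'=U(D-B)$ is singular.
\end{proof}

For $k=1$, $g^{(1)}=r$ and irreducible $A$, the set $\Gamma_*(A)$ is Brualdi's region,
whose sharpness was studied by Varga \cite{Va1}.

\section{Conclusion}

We have characterized the open circuit criteria, and all criteria of the form
\eqref{M}, that are valid for all orders and all $k$-tuples of $G$-functions. The
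harmonic mean condition is the simplest of them. It contains the thirteen conditions
of \cite{So} and the geometric mean condition \eqref{geo}, and by
Theorem \ref{barrier} and Example \ref{ex} no geometrically convex function $F$ can
replace it in order three.

The gain has a computational cost for dense matrices. Condition \eqref{harm} consists
of $n-1$ inequalities for an irreducible tridiagonal matrix, but $F_\gamma$ has
$2^n-n-1$ components. Indeed, for $w>0$ the inequality $F_{1/2}(e,e)>F_{1/2}(w,1/w)$
fails exactly when $\prod_{i\in S}w_i=1$ for some $S$ with $|S|\ge2$, and deciding this
includes the NP-complete problem {\sc Subset Product} \cite{GJ}.

Our optimality statements concern criteria that may use the digraph and must hold for
all $G$-functions. We have not classified all monotonic $F$ with
$\G_n\times\G_n\subseteq\G^F$ for a fixed $n$, and we do not claim optimality for a
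particular pair such as $(r,c)$. It also remains to describe the union of the spectra
over $\mathcal E(A)$ when $k\ge2$ and the digraph is not a cactus.

\end{document}
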